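# What does cross-entropy cost? Tight approximation ratios for jointly trained multi-stage classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-stage classifier either predicts or pays to see more information. Its classifiers and deferral rules can be trained jointly with a Bayes-consistent hinge loss, whereas the cross-entropy version is known to be inconsistent. We determine how much is lost. The *price* of cross-entropy is the worst-case ratio between the $\ell_{01c}$ risk of its population minimizer, over unrestricted functions, and the Bayes risk. The cost terms of the surrogate are chosen optimally, knowing the costs and the number of classes but not the distribution. For cascades with $T$ stages and $K$ classes, the largest price over all costs is $\Theta(\sqrt{T+\log K})$. For fixed $T$ and $K$, the largest price converges to $(1+\sqrt{4T-3})/2$ as the total cost tends to zero. For two stages this is the golden ratio, which a confidence threshold already guarantees without any knowledge of the second stage. For fixed $K$, we also find the price of every cost vector up to a constant factor.

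## 1 Introduction

When a cheap model can pass an input to a more expensive one, it is natural to train both models together with the rule that chooses between them. Regol et al. [2025] formalized this as two-stage classification and gave a consistent hinge loss. They also showed that its cross-entropy analogue is inconsistent for every transformation $g(c)$ of the cost. Liu et al. [2026] extended the hinge loss to many classifiers, and noted that it can be harder to optimize than a log-based loss.

Inconsistency does not tell a practitioner whether to give up cross-entropy. A well-chosen $g(c)$ might lose a vanishing fraction of the risk when information is cheap, or it might lose an arbitrarily large factor. We answer this question with matching upper and lower bounds on the price, for population minimizers and optimally chosen cost terms.

Our main contributions are as follows:

1. We find the exact worst-case price in the limit of small total cost, for any fixed number of stages. The lower bound survives giving each stage's cross-entropy its own weight.
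2. We bound the price of each cost vector between constant multiples of $\sqrt{1+J}$ and $\sqrt{1+J+\log K}$, where $J$ counts the doubly logarithmic scales of the costs. The largest price over all costs is $\Theta(\sqrt{T+\log K})$.
3. We show that, among symmetric strictly proper binary losses, the price stays bounded over all depths and costs exactly when the Bayes risk has finite slope at the endpoints. We also show that cross-entropy has unbounded price when the router chooses between two parallel experts.

## 2 Related Work

The closest result is Lemma 4.2 of Regol et al. [2025], which proves inconsistency for two stages without measuring it. Our cascade loss is that of Liu et al. [2026] with log loss in place of the hinge. In the joint design of a quantizer and a classifier, Nguyen et al. [2009] and Duchi et al. [2018] characterized the surrogates that select the same information as the $0$–$1$ loss. Log loss is not among them. These results decide whether a loss is exactly consistent, whereas we seek the best approximation factor when it is not.

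Entropy and error probability are related by Fano's inequality and the converse bounds of Hellman and Raviv [1970] and Feder and Merhav [1994]. The ratio between the two sides is unbounded as the error tends to zero, so comparing the risks directly gives no constant factor. Frénay et al. [2013] studied how mutual information can misrank features for classification. Bingham [2026] gives an approximation guarantee for greedy cost-penalized information gain in the equal-cost, non-adaptive case. Jitkrittum et al. [2023] studied when confidence thresholds suffice for fixed classifiers.

The balance $\kappa=1+1/\kappa$ that produces the golden ratio is familiar from testing a single job in scheduling with testing [Dürr et al., 2020]. What is new here is that an informed cross-entropy router cannot beat it for small costs, and how the ratio grows with depth and with the number of classes.

## 3 The multi-stage classification problem

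There are $T\ge2$ stages and $K\ge2$ labels. Stage $t$ observes $\mathcal F_t=\sigma(X,Z_2,\dots,Z_t)$. Moving from stage $t$ to stage $t+1$ costs $c_t>0$, and $C_t=\sum_{s<t}c_s$ is the cumulative cost. A multi-stage classifier $f$ consists of $\mathcal F_t$-measurable predictions $f_t$ and a stopping time $\sigma\le T$. Its risk is
$$R_{01c}(f)=\mathbb P(f_\sigma\ne Y)+\mathbb E\,C_\sigma .$$
The case $T=2$ is the problem of Regol et al. [2025].

Logarithms are natural unless a base is shown. We write $H$ for entropy, $h$ for binary entropy and $\mathbb E_t$ for expectation given $\mathcal F_t$. Let
$$\zeta_t=\mathbb P(Y=\cdot\mid\mathcal F_t),\qquad e_t=1-\max_y\zeta_t(y),\qquad H_t=H(\zeta_t),\qquad Q_t=e_t+C_t .$$
The Bayes risk is $R^*_{01c}=\min_\tau\mathbb E\,Q_\tau$, where $\tau$ ranges over stopping times.

The surrogate uses $\mathcal F_t$-measurable probability vectors $\mathbf p^t$ and soft deferral decisions $\tilde r_t\in[0,1]$, with $\tilde r_T=0$. For *offsets* $G\in\mathbb R^T$, it is
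$$\ell^G_{ce}=\sum_{t=1}^T\Big(\prod_{s<t}\tilde r_s\Big)(1-\tilde r_t)\big(-\log\mathbf p^t_Y+G_t\big),\tag{1}$$
with $0\cdot\infty=0$. The link exits at the first $t$ with $\tilde r_t<1/2$ and predicts a largest coordinate of $\mathbf p^t$. Equation (19) of Regol et al. [2025] is the case $T=2$, $G=(0,-g(c))$.

**Definition 3.1.** Offsets $G$ *have ratio* $\rho$ if $R_{01c}(f)\le\rho R^*_{01c}$ for every distribution and every $f$ obtained by applying the link to a minimizer of $\mathbb E\,\ell^G_{ce}$ over all measurable functions. The *price* $\rho(K,c)$ is the infimum of the ratios achieved by any offsets.

### 3.1 The solution

The surrogate solves an optimal stopping problem in which entropy replaces error.

**Lemma 3.2.** *Let $f$ be obtained from a minimizer of $\mathbb E\,\ell^G_{ce}$, with exit time $\sigma$. Then $R_{01c}(f)=\mathbb E\,Q_\sigma$. For every stopping time $\tau\ge t$,*
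$$\mathbb E_t[H_\sigma+G_\sigma]\le\mathbb E_t[H_\tau+G_\tau]\quad\text{on }\{\sigma\ge t\}.\tag{2}$$

The proof is in Appendix A.1. For two stages, the rule compares the mutual information $I(Y;Z_2\mid X=x)$ with $G_2-G_1$. (Appendix A.6 of Regol et al. writes this comparison with the logarithm of the largest posterior probability. The minimal expected log loss is the entropy, which we use.)

## 4 The price of the cross-entropy surrogate

### 4.1 The exact price for small costs

**Theorem 4.1.** *Fix $T\ge2$. Let $\delta\to0$, and let $K=K(\delta)\ge2$ satisfy $\log K/\log(1/\delta)\to\gamma\in[0,\infty)$. Then*
$$\sup_{c:\,C_T=\delta}\rho(K,c)\;\longrightarrow\;\kappa:=\frac{1+\sqrt{4T-3+4\gamma}}{2}.$$
*The offsets $G_{t+1}-G_t=h(\kappa c_t)$ attain this limit. The lower bound also holds if each $-\log\mathbf p^t_Y$ in (1) is multiplied by a weight $w_t>0$ chosen together with the offsets.*

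For fixed $K$ we have $\gamma=0$. The limit is then $1.618\ldots$ for two stages, $2$ for three stages and $3$ for seven. For two stages the theorem identifies an asymptotically optimal cost term, $-g(c)=h(\kappa c)$.

The proof is in Appendix A.2, and it balances two failures. Suppose the surrogate needs a posterior error of $\kappa c_t$ before it buys a perfect observation. It then loses a factor $\kappa$ by stopping too early. It also buys observations that remove almost all the entropy without changing any prediction, and each such purchase wastes a fraction $1/\kappa$ of the error. When the costs are well separated, this can happen at every stage. Uncertainty among the unlikely classes adds another $\gamma/\kappa$. Balancing gives
$$\kappa=1+\frac{T-1+\gamma}{\kappa}.$$

### 4.2 Arbitrary costs

The *scale* of a cumulative cost $C\in(0,1/4]$ is the integer $\lfloor\log_2\log_2(1/C)\rfloor\ge1$. Let $J(c)$ be the number of distinct scales among those $C_2,\dots,C_T$ that are at most $1/4$.

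**Theorem 4.2.** *For all $T,K\ge2$ and every cost vector $c$,*
$$\tfrac1{12}\sqrt{1+J(c)}\;\le\;\rho(K,c)\;\le\;121\sqrt{1+J(c)+\log K}.$$

The proof is in Appendix A.3. For fixed $K$, the theorem determines the price of every cascade up to a constant factor. As $T$ grows, it gives:

| Cumulative costs $C_t$, $t\ge2$ | Price |
|---|---|
| $(t-1)/T$ | $\Theta(\sqrt{\log\log T})$ |
| $2^{\,t-T-2}$ | $\Theta(\sqrt{\log T})$ |
| $2^{-2^{T+1-t}}$ | $\Theta(\sqrt T)$ |

The dependence on $K$ is also necessary. Here one distribution defeats all offsets at once, so tuning them on validation data does not help.

**Theorem 4.3.** *Let $T\ge2$, $\log K\ge4$ and $c_1=1/\sqrt{\log K}$. There is a distribution with $R^*_{01c}>0$ on which every minimizer of $\mathbb E\,\ell^G_{ce}$, for every $G$, has risk at least $\frac14\sqrt{\log K}\,R^*_{01c}$.*

The proof is in Appendix A.4.

**Corollary 4.4.** *For all $T,K\ge2$,*
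$$\tfrac1{13}\sqrt{T+\log K}\;\le\;\sup_c\rho(K,c)\;\le\;121\sqrt{T+\log K}.$$

*Proof.* We always have $J\le T-1$, with equality in the last row of the table. Theorems 4.2 and 4.3, together with $\rho\ge1$, bound the supremum below by $\max\{\sqrt T/12,\sqrt{\log K}/4\}$. This is at least $\sqrt{(T+\log K)/160}$. ∎

### 4.3 Other losses and routers

The next result isolates the property of cross-entropy that causes the growth with depth. For another loss, the price is defined by substituting that loss into (1).

**Proposition 4.5.**

*(a) For $T=2$ and all $K$ and $c_1$, let $\varphi=(1+\sqrt5)/2$. Bayes classifiers that defer exactly when $e_1>\varphi c_1$ have risk at most $\varphi R^*_{01c}$.*

*(b) The Brier loss has price at most $2$ for all $T$, $K$ and $c$.*

*(c) Let $K=2$. Consider a strictly proper loss whose conditional Bayes risk $\phi$ is continuous and symmetric about $1/2$, with $\phi(0)=0$. Put $S=\lim_{x\downarrow0}\phi(x)/x$. If $S<\infty$, its price is at most $S/(2\phi(1/2))$ for all $T$ and $c$. If $S=\infty$, the lower bound of Theorem 4.1 holds for it with $\gamma=0$.*

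Parts (a) and (b) are elementary and serve as benchmarks. By (a) and Theorem 4.1, for two stages and small cost, joint cross-entropy training has asymptotically no better guarantee than a threshold that knows nothing about the second stage. Its guarantee is strictly worse when $\gamma>0$.

The nesting of information is essential to our upper bounds. Consider instead the flat model [Regol et al., 2025, Appendix A.7; Liu et al., 2026], where the router picks one classifier using $X$ alone. Its cross-entropy loss is $\sum_l\tilde r_l(X)(-\log\mathbf p^l_Y+G_l)$, with $\tilde r(X)$ a probability vector and the argmax link.

**Proposition 4.6.** *In the flat model, take one free classifier and two experts of cost $c\le1/2$, where $h(c)+c\log(K-1)\le\log2$. The price of cross-entropy is at least $\log((K-1)/c)/(4\log2)$.*

Both propositions are proved in Appendix A.5.

## 5 Conclusion and Limitations

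Cross-entropy is inconsistent for cascades, but with suitable offsets it approximates the Bayes risk within $O(\sqrt{T+\log K})$. No offsets improve this order in the worst case over costs. For small costs we obtained the exact constant.

**Limitations.** The results concern population minimizers over unrestricted functions, and we report no experiments. The guarantees are multiplicative, and the hard distributions have small Bayes risk. Growth like $\sqrt T$ requires doubly exponentially separated costs. Except in Theorem 4.3, the offsets are fixed before the distribution is chosen. We have not determined the dependence on $K$ for each individual cost vector, or optimized the constants in Theorem 4.2.

## A Appendix

### A.1 Proof of the solution and preliminary lemmas

*Proof of Lemma 3.2.* Put $U_t=H_t+G_t$ and $V_T=W_T=U_T$. For $t<T$, put $W_t=\mathbb E_tV_{t+1}$ and $V_t=\min(U_t,W_t)$. With $\omega_t=\prod_{s<t}\tilde r_s$, telescoping gives
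$$\mathbb E\,\ell^G_{ce}-\mathbb EV_1=\mathbb E\sum_t\omega_t\Big[(1-\tilde r_t)\big(U_t-V_t+\mathrm{KL}(\zeta_t\|\mathbf p^t)\big)+\tilde r_t(W_t-V_t)\Big].$$
All terms are nonnegative and can be made zero, so they vanish at a minimizer.

For $t\le\sigma$ we have $\omega_t>0$. Also $\tilde r_t>0$ for $t<\sigma$, and $1-\tilde r_\sigma>0$. Hence $V_t=W_t$ for $t<\sigma$, $V_\sigma=U_\sigma$ and $\mathbf p^\sigma=\zeta_\sigma$. The last equality gives the formula for the risk. The others give $\mathbb E_tU_\sigma=V_t$ on $\{\sigma\ge t\}$. Finally, $V$ is a submartingale below $U$, so $V_t\le\mathbb E_tU_\tau$. ∎

The same proof applies with positive weights, and to any strictly proper loss with its conditional Bayes risk in place of $H$.

Since $\zeta_t$ is a martingale, $e_t$ and $H_t$ are supermartingales. We use the bounds
$$x\log(1/x)\le h(x)\le x\big(1+\log(1/x)\big).$$
Taking $\tau=t$ in (2) and applying Fano's inequality gives
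$$\mathbb E_t[G_\sigma-G_t]\le H_t\le h(e_t)+e_t\log K\quad\text{on }\{\sigma>t\}.\tag{3}$$
For any stopping time $\tau\ge t$, (2) also gives
$$H_t-\mathbb E_tH_\tau\le\mathbb E_t[G_\tau-G_t]\quad\text{on }\{\sigma=t\}.\tag{4}$$

**Lemma A.1.** *Suppose that for every $t$:*

* *(Early) on $\{\sigma=t\}$, $Q_t\le\rho\,\mathbb E_tQ_\tau$ for every stopping time $\tau\ge t$;*
* *(Late) on $\{\sigma>t\}$, $\mathbb E_tQ_\sigma\le\rho Q_t$.*

*Then $\mathbb EQ_\sigma\le\rho R^*_{01c}$.*

*Proof.* Let $\tau^*$ be Bayes optimal. The events $\{\sigma=t\le\tau^*\}$ and $\{\tau^*=t<\sigma\}$ lie in $\mathcal F_t$ and, as $t$ varies, partition the sample space. Apply (Early) with $\tau=\max(\tau^*,t)$ on the former and (Late) on the latter, then sum. ∎

**Lemma A.2.** *Let $\tau\ge t$ be a stopping time, $I=H_t-\mathbb E_tH_\tau$ and $e'=\mathbb E_te_\tau$. Then $e_t-e'\le\sqrt{I/2}$. If $e'\le1/2$, then also*
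$$I\ge h(\min\{e_t,1/3\})-h(e').$$

*Proof.* We have $I=\mathbb E_t\mathrm{KL}(\zeta_\tau\|\zeta_t)$. The difference $e_t-e_\tau$ is at most the total variation distance between $\zeta_t$ and $\zeta_\tau$. Pinsker's and Jensen's inequalities give the first claim.

For the second, choose a set $B$ of labels such that $B$ and its complement both have $\zeta_t$-mass at least $\min\{e_t,1/3\}$. If $e_t\le2/3$, take a single mode. Otherwise add labels until the mass first reaches $1/3$. Data processing gives
$$I\ge h(\zeta_t(B))-\mathbb E_th(\zeta_\tau(B)).$$
Since $\min\{\zeta_\tau(B),1-\zeta_\tau(B)\}\le e_\tau$, Jensen's inequality bounds the last expectation by $h(e')$. ∎

**Constructing distributions.** Every finitely supported martingale in the simplex is a posterior process: let the observations reveal the martingale and draw $Y$ from its final value. For $0<b\le1/2$, let
$$\mu(b)=\Big(1-b,\tfrac b{K-1},\dots,\tfrac b{K-1}\Big),\qquad H(\mu(b))=h(b)+b\log(K-1).$$
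We use two mean-preserving moves from $\mu(b)$.

* *Narrowing to $b'\in(b,1/2]$.* Move to $\mu(b')$ with probability $b/b'$, and otherwise to the point mass on label 1. The expected entropy becomes $bH(\mu(b'))/b'$.
* *Splitting.* For each $j\ge2$, move to the uniform law on $\{1,j\}$ with probability $2b/(K-1)$. Otherwise move to the point mass on label 1. The expected entropy becomes $2b\log2$.

Label 1 remains a mode under both moves, so neither reduces the expected error.

### A.2 Proof of Theorem 4.1

Note that $\kappa>1$ and $\kappa=1+(T-1+\gamma)/\kappa$.

**Upper bound.** Let $G_1=0$ and $g_s=G_{s+1}-G_s=h(\kappa c_s)$. Take $\delta$ small enough that $\kappa\delta<1/2$. Put $D=h'(\kappa\delta)$, so that $h'\ge D>0$ on $(0,\kappa\delta]$ and $\log K/D\to\gamma$. We verify the conditions of Lemma A.1.

*Late.* Work on $\{\sigma>t\}$. Let $\beta$ be the first $s$ with $t\le s<\sigma$ and $e_s<\kappa c_s$, or $\beta=\sigma$ if there is none. This is a stopping time, and $\kappa c_s\le e_s$ for $t\le s<\beta$. On $\{\beta<\sigma\}$, (3) gives
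$$g_\beta-h(e_\beta)+\mathbb E_\beta\sum_{\beta<s<\sigma}g_s\le e_\beta\log K .$$
Here $g_\beta-h(e_\beta)\ge D(\kappa c_\beta-e_\beta)$ and $g_s\ge D\kappa c_s$. Therefore
$$\kappa\,\mathbb E_\beta[C_\sigma-C_\beta]\le e_\beta+e_\beta\log K/D .$$
Adding the steps before $\beta$ and using the supermartingale property,
$$\kappa\,\mathbb E_t[C_\sigma-C_t]\le\sum_{s=t}^{T-1}\mathbb E_te_s+\frac{\log K}D\,\mathbb E_te_\beta\le\Big(T-1+\frac{\log K}D\Big)e_t .$$
As $\mathbb E_te_\sigma\le e_t$, (Late) holds with factor $1+(T-1+\log K/D)/\kappa$, which tends to $\kappa$.

*Early.* Work on $\{\sigma=t\}$ and fix $\tau\ge t$. Use $I$ and $e'$ from Lemma A.2. Let $q_s=\mathbb P(\tau>s\mid\mathcal F_t)$ and
$$C'=\mathbb E_t[C_\tau-C_t]=\sum_{s\ge t}q_sc_s .$$
By (4), $I\le\sum_{s\ge t}q_sh(\kappa c_s)$. Fix a small $\varepsilon\in(0,1/3)$.

If $e_t\ge\varepsilon$, Lemma A.2 gives $e'\ge e_t-\sqrt{Th(\kappa\delta)/2}$. This is $(1-o(1))e_t$, uniformly, as $\delta\to0$.

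If $0<e_t<\varepsilon$, then $e'\le e_t<1/3$. Write $a=e'+\kappa C'=\theta e_t$. Lemma A.2 and concavity give
$$e_t\log\frac1{e_t}\le h(e_t)\le h(e')+\sum_{s\ge t}h(\kappa q_sc_s)\le Th(a/T)\le a\Big(1+\log\frac Ta\Big).$$
If $\theta\le1$, then $\theta(1+\log(T/\theta))\le1+\log T$, so the right side is at most $\theta e_t\log(1/e_t)+e_t(1+\log T)$. Hence, whether or not $\theta\le1$,
$$\theta\ge\theta_\varepsilon:=1-\frac{1+\log T}{\log(1/\varepsilon)}.$$
Thus $e_t\le(\kappa/\theta_\varepsilon)(e'+C')$.

The case $e_t=0$ is immediate. So (Early) holds with factor $\kappa/\theta_\varepsilon$ for all small $\delta$. Letting $\varepsilon\to0$ proves the upper bound.

**Lower bound.** Fix $\rho\in(1,\kappa)$. Choose $\lambda>\rho$ and $\alpha\in(0,1)$ with
$$1+\frac{T-1+\gamma}\lambda>\rho,\qquad \alpha+\frac1\lambda<\frac1\rho .$$
We choose the cumulative costs backwards, and write $a_t=\lambda C_{t+1}$.

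Set $C_T=\delta$ and define $b_{T-1}\le\lambda\delta$ by $H(\mu(b_{T-1}))=h(\lambda\delta)$. For any constant $x>0$, we have $H(\mu(x\delta))/h(\lambda\delta)\to x(1+\gamma)/\lambda$. By monotonicity,
$$b_{T-1}/\delta\to\lambda/(1+\gamma).$$
For small $\delta$ we also have
$$2b_{T-1}\log2<h(\alpha a_{T-1}).\tag{5}$$
For $t=T-2,\dots,1$, choose $C_{t+1}\le\delta C_{t+2}$ so small that $b_t:=a_t$ satisfies $b_t<b_{t+1}$ and
$$b_t\,H(\mu(b_{t+1}))/b_{t+1}<h(\alpha a_t).\tag{6}$$
This is possible because $h(x)/x\to\infty$ as $x\downarrow0$. By construction, $H(\mu(b_t))\ge h(a_t)$ for every $t<T$.

Suppose some weights $w$ and offsets $G$ have ratio $\rho$. All distributions below have constant $X$.

*Step 1: useful observations must be bought.* Fix $t<T$. Use two labels, with $\mathbb P(Y=2)=a_t$. Reveal nothing except at stage $t+1$, where the posterior probability of label 2 becomes $\alpha a_t$ or $1-\alpha a_t$. Then
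$$R^*_{01c}\le\alpha a_t+C_{t+1}<a_t/\rho .$$
Stopping at or before stage $t$ has risk at least $a_t$, so the surrogate continues past $t$.

From stage $t+1$ onwards, the entropy is $h(\alpha a_t)$ on both outcomes. Stage $t+1$ must minimize $w_sh(\alpha a_t)+G_s$ over $s\ge t+1$. Otherwise the surrogate would surely pay at least $C_{t+2}\ge C_{t+1}/\delta>a_t$. Comparing with stopping at $t$, we obtain
$$w_{t+1}h(\alpha a_t)+G_{t+1}\le w_th(a_t)+G_t .\tag{7}$$

*Step 2: useless observations are then bought too.* Start at $\mu(b_1)$. At stage $t+1<T$, narrow $\mu(b_t)$ to $b_{t+1}$. At stage $T$, split $\mu(b_{T-1})$. The posterior at stage $t<T$ equals $\mu(b_t)$ with probability $b_1/b_t$. On that event, (5)–(7) give
$$w_tH_t+G_t\ge w_th(a_t)+G_t\ge w_{t+1}h(\alpha a_t)+G_{t+1}>w_{t+1}\mathbb E_tH_{t+1}+G_{t+1}.$$
By (2), every minimizer continues at each of these states. Its expected error remains $b_1$, while $R^*_{01c}\le b_1$. The ratio is therefore at least
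$$1+\sum_{t<T}\frac{c_t}{b_t}\;\ge\;1+(1-\delta)\Big(\frac{T-2}\lambda+\frac\delta{b_{T-1}}\Big)\;\longrightarrow\;1+\frac{T-1+\gamma}\lambda>\rho .$$
This is a contradiction for all small $\delta$, uniformly in $w$ and $G$. ∎

### A.3 Proof of Theorem 4.2

**Upper bound.** In this proof, let $\kappa=\sqrt{1+J+\log K}$. The bounds on $h$ in Appendix A.1 give
$$2h(x/8)<h(x)\quad(0<x\le1/3),\tag{8}$$
$$h(v/32)\le h(v)/8,\qquad h(v)-h(v/2)\ge h(v)/4\quad(0<v\le1/8).\tag{9}$$
For the last inequality, use $h(v)-h(v/2)\ge\frac v2h'(v)$ and $h'(v)\ge\log(1/v)-\log(8/7)$.

Set $u_1=0$. For $t\ge2$, let $u_t$ be the smallest integer power of two that is at least $\kappa C_t$. Let $\bar t$ be the last stage with $u_{\bar t}\le1/8$. Define
$$G_t=h(u_t)\quad(t\le\bar t),\qquad G_t=1+\log K\quad(t>\bar t).$$
Since $H_{\bar t}+G_{\bar t}<1+\log K$, we have $\sigma\le\bar t$.

*Early.* On $\{\sigma=t\}$, fix $\tau\ge t$. Put $e^*=\mathbb E_te_\tau$, $C^*=\mathbb E_tC_\tau$ and $\tau'=\min(\tau,\bar t)$. Stages after $\bar t$ have cumulative cost above $1/(8\kappa)$. Hence
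$$e':=\mathbb E_te_{\tau'}\le e^*+8\kappa C^*,\qquad u':=\mathbb E_tu_{\tau'}\le2\kappa C^* .$$
By (4) and Jensen's inequality, $H_t-\mathbb E_tH_{\tau'}\le h(u')$.

Let $x=\min\{e_t,1/3\}$. If $x>0$ and $e'+u'\le x/4$, Lemma A.2 gives
$$h(x)\le h(e')+h(u')\le2h(x/8),$$
contradicting (8). Thus $e_t\le3x\le12(e'+u')\le12e^*+120\kappa C^*$. As $C_t\le C^*$, (Early) holds with factor $121\kappa$.

*Late.* Call a step $s<\bar t$ *charged* if $u_{s+1}>u_s$, in which case $u_{s+1}\ge2u_s$. Its *level* $j$ is the scale of $v=u_{s+1}$. With $\ell_j=2^j\log2$, we have $\ell_j\le\log(1/v)<2\ell_j$. By (9) and concavity, the increment $g_s=G_{s+1}-G_s$ satisfies
$$g_s\ge h(v)/4,\qquad g_s\ge h'(v)(u_{s+1}-u_s)\ge\tfrac12\ell_j(u_{s+1}-u_s).\tag{10}$$

Fix $t$ and a level $j$ that occurs at or after step $t$. Let $s\ge t$ be the first charged step of that level, and let $v=u_{s+1}$. If $e_s\le v/32$, then (9) and (10) give $h(e_s)\le g_s/2$. Otherwise,
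$$h(e_s)\le e_s\big(1+\log(32/v)\big)\le6\ell_je_s .$$
On $\{\sigma>s\}$ we have $g_s\le G_\sigma-G_s$. In either case, (3) therefore yields
$$\mathbb E_s[G_\sigma-G_s]\le2(6\ell_j+\log K)e_s\quad\text{on }\{\sigma>s\}.$$
By (10), the increase of $u$ over the level-$j$ steps taken from $t$ onwards has $\mathcal F_t$-conditional expectation at most $(24+4\log K/\ell_j)e_t$. Let $J'$ be the number of levels. Since $\sum_{j\ge1}4/\ell_j\le6$, on $\{\sigma>t\}$ we get
$$\kappa\,\mathbb E_tC_\sigma\le\mathbb E_tu_\sigma\le2\kappa C_t+(24J'+6\log K)e_t .$$

It remains to count levels. Consider $2\le s\le\bar t$.

* If $C_s\le(2\kappa)^{-2}$, then $C_s\le u_s\le\sqrt{C_s}$. The scale of $u_s$ equals that of $C_s$ or is one less.
* Otherwise, the scale of $u_s$ is at most $\log_2(2\log_2(2\kappa))\le2\kappa$.

Hence $J'\le2J+2\kappa$, and
$$\mathbb E_tQ_\sigma\le2C_t+(49+48\kappa)e_t\le97\kappa Q_t .$$
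Lemma A.1 completes the upper bound.

**Lower bound.** Suppose $G$ has ratio $\rho\ge1$, and put $\Gamma_t=\min_{s\ge t}G_s$. We use only two labels and constant $X$.

First take $t\ge2$ with $2\rho C_t\le1/2$. Let the prior error be $2\rho C_t$, reveal nothing before stage $t$, and reveal $Y$ at stage $t$. Then $R^*_{01c}\le C_t$, so the surrogate cannot stop before $t$. By (2), $\Gamma_t\le h(2\rho C_t)+G_s$ for all $s<t$. This also holds trivially for $s\ge t$. Thus
$$\Gamma_t-\Gamma_1\le h(2\rho C_t).\tag{11}$$

Discard the scales $j$ with $2^j<2\log_2(16\rho)$; there are at most $3\rho$ of them. Keep every fourth remaining scale, and one stage for each scale kept. This gives $m\ge(J-3\rho)/4$ stages $t_1<\dots<t_m$. Writing $L_i=\log(1/C_{t_i})$, they satisfy
$$C_{t_i}\le(16\rho)^{-2},\qquad L_{i+1}\le L_i/8 .$$
If $m=0$, the final bound on $J$ below is immediate, so assume $m\ge1$.

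Put $b_i=16\rho C_{t_i}$, $b_{m+1}=1/2$ and $t_0=1$. Start at the binary posterior $(1-b_1,b_1)$. At stage $t_i$, narrow $b_i$ to $b_{i+1}$, and reveal nothing at other stages.

We have $\log(1/b_i)\ge L_i/2$. We also have $h(b_{i+1})/b_{i+1}\le L_i/4$. For $i<m$ this follows from $1+L_{i+1}\le L_i/4$, and for $i=m$ it follows from $L_m\ge8\log2$. The $i$-th narrowing therefore reduces the conditional expected entropy by at least
$$b_iL_i/4=4\rho C_{t_i}L_i>h(2\rho C_{t_i}).$$

Suppose the posterior error is $b_i$ at a stage $s\in[t_{i-1},t_i)$. Stopping has surrogate value at least $h(b_i)+\Gamma_1$. Waiting until a stage that attains $\Gamma_{t_i}$ has strictly smaller value, by (11) and the supermartingale property of entropy. Every minimizer therefore continues at all such states. Since $C_{t_{i-1}}\le C_{t_i}/2$,
$$\mathbb EC_\sigma\ge\sum_{i=1}^m\frac{b_1}{b_i}\big(C_{t_i}-C_{t_{i-1}}\big)\ge\frac{mb_1}{32\rho}.$$
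As $R^*_{01c}\le b_1$, we get $m\le32\rho^2$. Hence
$$1+J\le1+3\rho+128\rho^2\le144\rho^2 .\qquad∎$$

### A.4 Proof of Theorem 4.3

Put $b=2/\log K\le1/2$. Let $X$ take two values $A$ and $B$, with
$$\mathbb P(A)\,c_1=\mathbb P(B)\,b=:p .$$
Given $A$, the label is uniform on $\{1,2\}$ and is revealed at stage 2. Given $B$, the posterior is $\mu(b)$ and is split at stage 2. Later stages reveal nothing. Deferring once on $A$ and stopping on $B$ shows that $R^*_{01c}\le2p$. The Bayes risk is positive because every rule has error at least $b$ given $B$.

The information gain at stage 2 is $\log2$ on $A$. On $B$ it is
$$h(b)+b\log(K-1)-2b\log2\;\ge\; b\log(K-1)\;>\;\log2 .$$
Let $\Gamma_2=\min_{s\ge2}G_s$.

* If $\Gamma_2-G_1>\log2$, every minimizer stops at once on $A$. Its risk is at least $\mathbb P(A)/2=p\sqrt{\log K}/2$.
* Otherwise, every minimizer defers on $B$. Its risk is at least $\mathbb P(B)c_1=p\sqrt{\log K}/2$.

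In both cases the ratio is at least $\sqrt{\log K}/4$. ∎

### A.5 Proofs of Propositions 4.5 and 4.6

*Proposition 4.5(a).* Given $X$, the Bayes risk is $\min\{e_1,\;c_1+\mathbb E_1e_2\}$. If $e_1\le\varphi c_1$, stopping is within a factor $\varphi$ of both alternatives. Otherwise $c_1+\mathbb E_1e_2\le(1+1/\varphi)e_1=\varphi e_1$, so deferring is within that factor.

*Part (b).* The conditional Bayes risk of the Brier loss is $B_t=1-\|\zeta_t\|_2^2$. It satisfies the classical inequalities $e_t\le B_t\le2e_t$ [Cover and Hart, 1967]. With $G_t=C_t$ and $\tau^*$ Bayes optimal,
$$\mathbb EQ_\sigma\le\mathbb E[B_\sigma+C_\sigma]\le\mathbb E[B_{\tau^*}+C_{\tau^*}]\le2R^*_{01c}.$$

*Part (c).* Concavity gives $2\phi(1/2)x\le\phi(x)\le Sx$ on $[0,1/2]$. If $S<\infty$, repeat the proof of (b) with $G_t=2\phi(1/2)C_t$.

If $S=\infty$, repeat the lower bound in Appendix A.2 with $\phi$ in place of $h$ and $b_t=a_t$ for all $t$. The left side of (5) becomes $2b_{T-1}\phi(1/2)$. Both (5) and (6) can be arranged because $\phi(x)/x\to\infty$. Steps 1 and 2 are unchanged. ∎

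*Proposition 4.6.* Let $X$ be constant and $Y$ uniform. Define $b\le1/2$ by
$$2b\log2=h(c)+c\log(K-1).$$
One expert observes $Y$ through a $K$-ary symmetric channel with error $c$. The other observes $\{Y\}$ with probability $1-2b$. Otherwise it observes the unordered pair $\{Y,Y'\}$, with $Y'$ uniform on the other labels.

The two experts have equal conditional entropies, but their Bayes errors are $c$ and $b$. The free classifier has error at least $1/2\ge b$.

Swapping the experts leaves all conditional entropies unchanged, and so leaves the set of surrogate-optimal routes unchanged. Fix one such route. In at least one of the two distributions it has error at least $b$, while $R^*_{01c}\le2c$. The ratio is at least
$$\frac b{2c}\ge\frac{\log((K-1)/c)}{4\log2}.\qquad∎$$
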